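# The Price of Using One Kernel for Every Order of Smoothness in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite order kernel attains the optimal rate of convergence for every number of derivatives. We determine how much efficiency a single kernel must give up for this. The criterion is asymptotic maximal mean squared error at a point, over Sobolev classes of integer order, with the best bandwidth for each class. At an interior point, a rapidly decaying kernel has efficiency bounded away from zero over all orders if and only if it is a flat-top kernel. The supremum of the guaranteed efficiency is $0.854\ldots$, and the optimal shape is found explicitly. At an endpoint no kernel has this property: covering the first $N$ orders inflates the required sample size, relative to the best boundary kernel for each order, by the factor $e^{-1}\log N+O(1)$. A logarithmic lower bound also holds in finite samples, under bounded derivatives, for every linear estimator of sufficiently small variance. Choosing the order from the data reduces the loss to a constant. In white noise with $d$ regressors, the factor is bounded inside a cube, of order $\log N$ on its faces and edges, and of order $(\log N)^d$ at its vertices.

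## 1 Introduction

Consider observations $Y_i=r(x_i)+\epsilon_i$ taken at fixed points $0<x_1<\dots<x_n<1$. Cut $[0,1]$ at the midpoints between consecutive design points, and let $I_i$ be the cell containing $x_i$. The estimator of Gasser and Müller [11] is

$$\hat r_h(x)=\frac1h\sum_{i=1}^nY_i\int_{I_i}K\Big(\frac{u-x}{h}\Big)\,du. \tag{1}$$

The sign is chosen so that a kernel for the endpoint $x=0$ is supported on $[0,\infty)$.

Exploiting $k$ derivatives of $r$ requires a kernel of order at least $k$, and $k$ is seldom known. Following Devroye [7] and Politis and Romano [16], McMurry and Politis [15] proposed to use one kernel for all $k$. Their *flat-top* kernels have a smooth Fourier transform equal to 1 near the origin, and give the optimal rate for every $k$ at interior points. Their definition leaves the rest of the transform unspecified. At the endpoints they resort to reflection, which leaves a bias of order $h^2$.

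This raises two questions. Which flat-top kernel is best? Can a single kernel also serve all orders at the boundary? Rates of convergence do not settle either. All flat-top kernels share the same rates, and one-sided kernels of infinite order are known from extension theory [17, Chapter VI]. What matters is how the constants behave as $k$ grows.

We therefore compare one kernel, for each integer $k$, with the best kernel for the Sobolev class of order $k$. The loss is squared error at a point, and each kernel is given its best deterministic bandwidth. Data-driven bandwidths are not studied here.

In the interior, the proposal of [15] turns out to be the only one that works uniformly in $k$, and we identify its optimal form. At an endpoint nothing can take its place. The efficiencies of a boundary kernel obey a budget constraint with weights asymptotic to $1/(ek)$, and the constant $e$ is sharp. The loss can be avoided, up to a constant, by selecting the order from the data.

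Optimal kernels for one prescribed order are well understood; see Gasser, Müller and Mammitzsch [12], Donoho and Low [8], and, at the boundary, Cheng, Fan and Marron [6]. For a single Sobolev class, the extremal problems go back to Taikov [19] on the line and Gabushin [9] on the half-line. The sharp adaptive estimators of Klemelä and Tsybakov [14] change the kernel with the smoothness. Armstrong and Kolesár [1] compute, for low orders, the efficiency lost by fitting a polynomial of too high a degree. Bertin and Klutchnikoff [2] treat domains with corners, with constants that may depend on the degree. Chacón, Montanero and Nogales [5] connect the flat top with the parametric rate in density estimation. We know of no earlier solution of the problem posed for all orders at once.

Our analytic tools are classical. They are the logarithmic integral of Bode [3] and Yovits and Jackson [20] from causal filtering, and a counting argument from the theory of quasi-analytic classes [4].

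Section 2 states the efficiency bounds. Section 3 constructs boundary kernels and the data-driven estimator. Section 4 treats several regressors, and Section 5 contains the proofs.

## 2 Efficiency Bounds

We use the design and error assumptions of [15].

**Assumption 1** *The design satisfies $\int_0^{x_i}f=(i-1/2)/n$ for a positive Lipschitz density $f$ on $[0,1]$.*

**Assumption 2** *$E\epsilon_i=0$, $E\epsilon_i^2=\sigma^2>0$, and $E\epsilon_i\epsilon_j=0$ for $i\ne j$.*

For an integer $k\ge1$ and constants $L,M>0$, let $W_k$ be the class of functions $r$ with $r^{(k-1)}$ absolutely continuous, $\int_0^1(r^{(k)})^2\le L^2$ and $\sup|r|\le M$. Throughout,

$$p=2k-1,\qquad \gamma_k=\int_0^\infty\frac{ds}{1+s^{2k}}=\frac{\pi/(2k)}{\sin(\pi/(2k))}>1 .$$

**Definition 1** *A kernel is a real function $K$ with $\int K=1$ and $u^jK(u)\in L^2(\mathbb R)$ for every integer $j\geq0$. Its transform is $\lambda(s)=\int K(u)e^{-isu}du$. Put*

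$$c(K)=\sup\{c\ge0:\lambda=1\text{ on }[-c,c]\}.$$

*The kernel is flat-top if $c(K)>0$. It is a boundary kernel if it vanishes on $(-\infty,0)$.*

The variance and bias are governed by

$$V(K)=\int_0^\infty|\lambda|^2\,ds=\pi\|K\|_2^2,\qquad B_k(K)=\int_0^\infty\frac{|1-\lambda(s)|^2}{s^{2k}}\,ds .$$

Since $\lambda$ is smooth, $B_k$ is finite exactly when $K$ has order at least $k$. The next result is a standard calculation.

**Proposition 1** *Let Assumptions 1–2 hold and $B_k(K)<\infty$. Let $0<x<1$, or let $x=0$ and $K$ be a boundary kernel. As $h\to0$ and $nh\to\infty$,*

$$\sup_{r\in W_k}E\big(\hat r_h(x)-r(x)\big)^2\sim R_{n,k}(K,h):=\frac1\pi\Big[\frac{\sigma^2V(K)}{nhf(x)}+L^2h^{p}B_k(K)\Big]. \tag{2}$$

The minimum of (2) over $h$ equals $(Q_k(K)/n)^{p/(2k)}$ times a factor free of $K$ and $n$, where

$$Q_k(K)=V(K)\,B_k(K)^{1/p}.$$

The sample size needed for a given accuracy is thus proportional to $Q_k(K)$, which is unchanged by dilating $K$. Its minima over all kernels and over boundary kernels are, respectively,

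$$Q_k^\circ=p\Big(\frac{\gamma_k}{2k}\Big)^{1+1/p},\qquad Q_k^+=p\,\gamma_k^{1+1/p}. \tag{3}$$

These single-order values are classical, and are rederived in Section 5.

**Definition 2** *The interior efficiency of a kernel is $\operatorname{eff}_k(K)=Q_k^\circ/Q_k(K)$. The boundary efficiency of a boundary kernel is $\operatorname{eff}^+_k(K)=Q_k^+/Q_k(K)$. Both are zero if $B_k(K)=\infty$.*

To state the interior result, let $c_*=0.9367\ldots$ be the unique positive root of

$$c\Big(\operatorname{arccot}c+\frac{c}{1+c^2}\Big)=\frac{\pi^2}{8},$$

and set

$$\lambda_*(s)=\begin{cases}1&\text{if }|s|\le c_*\\ (1+s^2)^{-1}&\text{if }|s|>c_*,\end{cases}\qquad e_*=\frac{c_*}{\int_0^\infty\lambda_*^2}=0.854\ldots$$

**Theorem 2**

*(i) Every kernel satisfies $\lim_{k\to\infty}\operatorname{eff}_k(K)=c(K)/V(K)$. Consequently, $\inf_k\operatorname{eff}_k(K)>0$ if and only if $K$ is flat-top.*

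*(ii) We have $\sup_K\inf_k\operatorname{eff}_k(K)=e_*$. The supremum is approached by flat-top kernels with infinitely differentiable, compactly supported transforms. If all bounded square integrable $\lambda$ are admitted, the supremum is the same, and it is attained exactly by $\lambda_*$ and its dilates.*

The best shape is a flat top followed by a drop to the transform of the Laplace kernel. Rounding off the drop and truncating the far tail gives a kernel in the class of [15] that is at least 85% efficient at every order. By comparison, the rectangular transform has $\operatorname{eff}_1=\pi^2/16<0.62$.

The main result concerns the endpoint. Define the price of covering the first $N$ orders by

$$\Pi_N=\inf_K\ \max_{1\le k\le N}\frac{1}{\operatorname{eff}_k^+(K)},$$

where the infimum is over boundary kernels.

**Theorem 3**

*(i) Every boundary kernel satisfies*

$$\sum_{k=1}^\infty\frac{\operatorname{eff}_k^+(K)}{(ek\gamma_k)^{2k/(2k-1)}}\le1. \tag{4}$$

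*(ii) As $N\to\infty$,*

$$\Pi_N=\frac{\log N}{e}+O(1).$$

*(iii) Let $\eta_1\ge\eta_2\ge\dots>0$. There is a boundary kernel with $\inf_k\operatorname{eff}_k^+(K)/\eta_k>0$ if and only if $\sum_k\eta_k/k<\infty$.*

Thus a boundary kernel can keep its efficiency above a multiple of $(\log k)^{-1-\delta}$ for large $k$, for any given $\delta>0$, but not above a multiple of $1/\log k$. The comparison is with the best *boundary* kernel of each order. The loss therefore comes on top of the familiar inflation $Q_k^+/Q_k^\circ$ at an endpoint.

The obstruction is not peculiar to kernels, to Sobolev classes, or to large samples. For any linear estimator $\sum w_iY_i$ of $r(0)$, let

$$b_k(w)=\sup\Big\{\Big|\sum_i w_ir(x_i)-r(0)\Big|:\ r\in C^k[0,1],\ \sup|r^{(k)}|\le1\Big\}.$$

This is finite exactly when $w$ reproduces polynomials of degree less than $k$. With $\|\cdot\|$ the Euclidean norm, put

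$$E_k(w)=\frac{\inf\{\|v\|^2:\ v\in\mathbb R^n,\ b_k(v)\le b_k(w)\}}{\|w\|^2}.$$

This is the fraction of the variance that would have sufficed for the same maximal bias, had $k$ been known.

**Theorem 4** *Under Assumption 1 there are constants $c_0,C>0$, depending only on $f$, such that for every $n$ and every $w\in\mathbb R^n$ with $0<\|w\|^2\le c_0$,*

$$\sum_{k=1}^\infty\frac{E_k(w)}{k}\le C .$$

*In particular, $\min_{k\le N}E_k(w)\le C/\log N$ for $N\geq2$.*

The condition on $w$ says that the estimator has variance at most $c_0\sigma^2$. Subject to it, the theorem covers local polynomials of any degree, splines and polynomial series.

## 3 Examples of Boundary Kernels

A boundary kernel is conveniently described by

$$F(z)=1-\int_0^\infty K(u)e^{-zu}\,du,\qquad \operatorname{Re}z\ge0, \tag{5}$$

so that $F(is)=1-\lambda(s)$. The exponential kernel $ye^{-yu}$ has $F(z)=z/(z+y)$. Smoothing the residuals and adding them back, known as twicing [18], multiplies the functions $F$. This can be repeated indefinitely if the exponential kernels widen fast enough.

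**Proposition 5** *Let $y_1\ge y_2\ge\dots\ge0$ and $0<|y|:=\sum_jy_j<\infty$. Then*

$$F(z)=\prod_j\frac{z}{z+y_j}$$

*defines a boundary kernel, with $V\le\pi|y|$. For every $k$ with $y_k>0$,*

$$|F(is)|\le\min\{1,(|s|/y_k)^k\},\qquad B_k\le\gamma_ky_k^{-p},\qquad \operatorname{eff}_k^+\ge\frac{p\,y_k}{\pi|y|}.$$

For example, $y_j=1/(j\log^2(j+1))$ gives a boundary kernel of infinite order whose efficiency is at least a multiple of $1/\log^2(k+1)$.

The sharp constant in Theorem 3(ii) is attained by $F(z)=z^N/A_N(z)$. Here $A_N$ is the real monic polynomial with zeros in $\operatorname{Re}z<0$ such that

$$|A_N(is)|^2=s^{2N}+\sum_{k=1}^N(2k-1)^{-2k}s^{2N-2k}. \tag{6}$$

We now show that the data can remove the logarithm. Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, let $K_j$ be the boundary kernel with

$$F_j(z)=\Big(\frac{z}{z+2^{-j}}\Big)^{2^j}.$$

Let $T_j$ and $T_{ij}$ be the estimators (1) at $x=0$ with kernels $K_j$ and $K_i*K_j$, all with the same bandwidth $h$. Define

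$$D_i=\max_{0\le j\le J}|T_{ij}-T_j|,\qquad \hat\imath=\arg\min_{0\le i\le J}D_i,\qquad \tilde r_h=T_{\hat\imath},$$

taking the smallest index in a tie. Comparison through convolved kernels is the idea of Goldenshluger and Lepski [13]. No penalty term is needed here, because the $K_j$ converge geometrically in $L^2$.

**Theorem 6** *Let Assumptions 1–2 hold, and let $R_{n,k}^+$ be the minimum of $R_{n,k}(K,h)$ at $x=0$ over all $h>0$ and all boundary kernels. There is an absolute constant $C$ with the following property. For every $N$, every $k\le N$ and all $L,M$, there is a deterministic bandwidth $h=h_0n^{-1/(2k)}$ for which*

$$\limsup_{n\to\infty}\ \frac{\sup_{r\in W_k}E(\tilde r_h-r(0))^2}{R^+_{n,k}}\le C .$$

Like a kernel estimator, $\tilde r_h$ depends on the class only through its bandwidth. For any single kernel, Theorem 3 shows that the corresponding ratio is unbounded in $k$. The constant in our proof is large, so the theorem concerns growth in $N$ and does not establish an advantage for small $N$.

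## 4 Several Regressors

Near a point at which exactly $m$ coordinates are extreme, the cube $[0,1]^d$ looks like

$$\Gamma_m=[0,\infty)^m\times\mathbb R^{d-m}.$$

We work directly with the white noise model $dY=r\,du+n^{-1/2}dW$ on $\Gamma_m$. The function $r$ ranges over real Schwartz functions on $\mathbb R^d$ with $\|(-\Delta)^{k/2}r\|_2\le L$, for an integer $k>d/2$.

A kernel is now a real function supported in $\Gamma_m$, with integral 1 and with $|u|^jK\in L^2$ for all $j\ge0$. In this section and in its proof, put

$$V=\int_{\mathbb R^d}|\lambda|^2d\xi,\qquad B_k=\int_{\mathbb R^d}\frac{|1-\lambda|^2}{|\xi|^{2k}}\,d\xi,\qquad Q_k(K)=VB_k^{d/(2k-d)}.$$

By Plancherel's theorem, the estimator $h^{-d}\int K(u/h)\,dY(u)$ of $r(0)$ has maximal risk

$$(2\pi)^{-d}\big[V/(nh^d)+L^2h^{2k-d}B_k\big].$$

So $Q_k$ again measures the required sample size. Let $Q_k^{(m)}$ be its infimum over kernels, and put

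$$\Pi_N^{(m)}=\inf_K\max_{d/2<k\le N}\frac{Q_k(K)}{Q_k^{(m)}}.$$

**Theorem 7** *With constants depending only on $d$, we have $Q_k^{(m)}\asymp k^m$ and, for $N\geq d+1$,*

$$\Pi_N^{(m)}\asymp\begin{cases}1&\text{if }m=0\\ \log N&\text{if }0<m<d\\ (\log N)^d&\text{if }m=d.\end{cases}$$

Product kernels suggest a price of $(\log N)^m$. In fact, one direction along the boundary is enough to bring it down to $\log N$. The kernel that achieves this varies its order with the frequency in the unconstrained directions.

## 5 Technical Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Write $P_a(s)=a/(\pi(a^2+s^2))$ for $a>0$. We use two standard facts [10, Chapters I–II]. If $F\not\equiv0$ is bounded and holomorphic in $\operatorname{Re}z>0$ and continuous up to the boundary, then

$$F(a)=\int_{\mathbb R} F(is)P_a(s)\,ds,\qquad \log|F(a)|\le\int_{\mathbb R}\log|F(is)|\,P_a(s)\,ds. \tag{7}$$

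The second relation is an equality if $F$ is rational and has no zeros in $\operatorname{Re}z>0$.

The first lemma is a form of the Bode and Yovits–Jackson formulas.

**Lemma 8** *Let $K$ be a boundary kernel and $g=|1-\lambda|^2$. For every measurable $S\ge0$,*

$$V+\int_0^\infty gS\,ds\ge\int_0^\infty\log(1+S)\,ds. \tag{8}$$

*Suppose $S(s)=\sum_{k=1}^Na_ks^{-2k}$ with $a_k\ge0$ and $a_N>0$. Let $A$ be the real monic polynomial with zeros in $\operatorname{Re}z<0$ and $|A(is)|^2=s^{2N}(1+S(s))$. Then $F=z^N/A$ defines a boundary kernel with $g=1/(1+S)$, and equality holds in (8).*

PROOF: Take $F$ from (5) and put $\Lambda=1-F$. Since $g-1=|\lambda|^2-2\operatorname{Re}\lambda$, (7) gives, for large $a$,

$$\int_{\mathbb R}(g-1-\log g)P_a\le\int_{\mathbb R}|\lambda|^2P_a-2\Lambda(a)-2\log(1-\Lambda(a)).$$

The last two terms sum to $O(\Lambda(a)^2)$. Moreover $a\Lambda(a)^2\to0$, because $\sqrt a\,e^{-au}\to0$ weakly in $L^2(0,\infty)$. Multiply by $\pi a$ and note that $\pi aP_a\uparrow1$. The integrands are nonnegative and even, so monotone convergence yields

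$$\int_0^\infty(g-1-\log g)\,ds\le V. \tag{9}$$

Pointwise, $g-1-\log g+gS\ge\log(1+S)$, with equality when $g=1/(1+S)$. This proves (8).

In the second part, $A$ exists because $s^{2N}(1+S)$ is an even monic polynomial that is positive on $\mathbb R$. The rational function $1-z^N/A$ vanishes at infinity, equals 1 at the origin, and has its poles in $\operatorname{Re}z<0$. It is therefore the Laplace transform of an exponentially decaying boundary kernel. For this kernel (7) is an equality, and hence so are (9) and (8). □

**Lemma 9** *For any $y_1,\dots,y_N\ge0$,*

$$\int_0^\infty\log^+\max_k(y_k/s)^k\,ds\ge\frac1e\sum_ky_k .$$

PROOF: If exactly $j\ge1$ indices satisfy $y_k\ge es$, the largest of them is at least $j$. The integrand at $s$ is then at least $j$. Integrate this count over $s$. □

**Lemma 10** *Let $F$ be as in (7) with $|F(a)|\ge1/2$. Let $S\ge0$ be even, let $m\geq1$, and put $q(s)=\min(1,|s|/a)^{m-1}$. If $\int_{\mathbb R}|F(is)|^2(1+S)\,qP_a\le C_0$, then*

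$$\int_0^a\log(1+S)\,ds\le Ca,$$

*where $C$ depends only on $C_0$ and $m$.*

PROOF: By Jensen's inequality and (7),

$$\int_{\mathbb R}\log(1+S)P_a\le\log(4C_0)-\int_{\mathbb R} P_a\log q .$$

The last integral is finite and does not depend on $a$. Finally, $P_a\ge1/(2\pi a)$ on $[-a,a]$. □

PROOF OF PROPOSITION 1: Rescale the cells by $u\mapsto(u-x)/h$. Let $\bar K$ equal the average of $K$ on each rescaled cell, and zero outside their union. These cells have length $O(1/(nh))$, and their union exhausts $\mathbb R$, or $[0,\infty)$ when $x=0$. Hence $\bar K\to K$ in $L^2$. Also, $n|I_i|f(u)\to1$ uniformly in $i$ and $u\in I_i$. Therefore

$$nh\operatorname{Var}\hat r_h(x)=(1+o(1))\,\sigma^2\!\int\frac{\bar K(u)^2}{f(x+hu)}\,du\longrightarrow\frac{\sigma^2\|K\|_2^2}{f(x)}. \tag{10}$$

This step does not use $\int K=1$.

On $W_k$, the quantities $\|r'\|_2$ and $\sup|r^{(j)}|$, $j<k$, are uniformly bounded. Since $\int_{I_i}(r(x_i)-r)^2\le|I_i|^2\int_{I_i}(r')^2$, replacing $r(x_i)$ by $r(u)$ in $E\hat r_h(x)$ causes an error $O(n^{-1}h^{-1/2})$. This is negligible relative to the standard deviation.

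Extend $r$ beyond each endpoint by its Taylor polynomial of degree $k-1$. By the decay of $K$, extending the integral to $\mathbb R$ causes an error $O(h^j)$ for every $j$. Taylor's formula with integral remainder gives

$$\int K(u)r(x+hu)\,du-r(x)=h^k\int G(u)\,r^{(k)}(x+hu)\,du,$$

where $G$ is bounded, decays rapidly, and depends only on $K$ and $k$. Applying this identity to $e^{-isu}$ shows that $G$ has transform $(\lambda(s)-1)/(-is)^k$. Thus $\pi\|G\|_2^2=B_k$, and the right side is at most $Lh^{k-1/2}\|G\|_2$ in absolute value.

Conversely, let $\varphi\in C_c^\infty(\mathbb R)$ with $\|\varphi^{(k)}\|_2=1$. The function defined by $r(x+hu)=Lh^{k-1/2}\varphi(u)$ lies in $W_k$ for small $h$, and such $\varphi^{(k)}$ are dense in the unit sphere of $L^2$. Hence

$$\sup_{r\in W_k}|E\hat r_h(x)-r(x)|=(1+o(1))Lh^{k-1/2}(B_k/\pi)^{1/2}+O(n^{-1}h^{-1/2}). \tag{11}$$

Together, (10) and (11) give (2). □

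PROOF OF (3): Dilation replaces $(V,B_k)$ by $(V/h,h^pB_k)$, and

$$\min_{h>0}(V/h+h^pB_k)=2k\,(Q_k/p)^{p/(2k)}.$$

It therefore suffices to minimize $V+B_k$. Pointwise, $|\lambda|^2+|1-\lambda|^2s^{-2k}\ge(1+s^{2k})^{-1}$, with equality for $\lambda=(1+s^{2k})^{-1}$. So the minimum over all kernels is $\gamma_k$. By Lemma 8, the minimum over boundary kernels is $\int_0^\infty\log(1+s^{-2k})\,ds=2k\gamma_k$. □

PROOF OF THEOREM 2: We allow any bounded $\lambda\in L^2$, with equalities understood almost everywhere.

(i) Write $c=c(K)$. For $c'>c$,

$$B_k\ge(c')^{-2k}\int_0^{c'}|1-\lambda|^2,$$

and this integral is positive. If $c>0$, then also $B_k\le c^{-p}\sup|1-\lambda|^2<\infty$ for all $k$. Thus $B_k^{1/p}\to1/c$, where $1/0=\infty$. Since $Q_k^\circ\to1$, both assertions follow.

(ii) Put

$$\beta(c)=\int_c^\infty\frac{s^2\,ds}{(1+s^2)^2}=\frac12\Big(\operatorname{arccot}c+\frac c{1+c^2}\Big).$$

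Since $\beta(c)\ge c/(1+c^2)$, the function $c\beta(c)$ has positive derivative, and it increases from 0 to 1. So $c\beta(c)=\pi^2/16$ has a unique root, and evaluation gives $0.936<c_*<0.937$.

Write $V_*$ and $B_*$ for the values of $V$ and $B_1$ at $\lambda_*$. Then $B_*=\beta(c_*)<0.66<c_*$, and

$$\operatorname{eff}_1(\lambda_*)=\frac{\pi^2}{16V_*B_*}=\frac{c_*}{V_*}=e_*.$$

For $k\ge2$, the inequality $\operatorname{eff}_k(\lambda_*)\ge e_*$ is equivalent to

$$c_*^{\,p}B_k(\lambda_*)\le(Q_k^\circ)^p=\Big(\frac p{p+1}\Big)^p\frac{\gamma_k^{2k}}{2k}. \tag{12}$$

The right side exceeds $1/(2ek)$. Because $s^2/(1+s^2)^2\le1/4$, the left side is at most $c_*^2/(4(2k-3))<0.22/(2k-3)$. This proves (12) for $k\ge4$. For $k=3$, the left side is below $0.074$ and the right side is above $0.088$. For $k=2$, we have $B_2(\lambda_*)=\operatorname{arccot}c_*-B_*<0.161$, so the left side is below $0.14$, while the right side is above $0.16$. Hence $\inf_k\operatorname{eff}_k(\lambda_*)=e_*$.

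Now let $\lambda$ satisfy $\inf_k\operatorname{eff}_k\ge e_*$. By (i) it has a flat top, and we may dilate it so that $c=c_*$. Then (i) gives $c_*\le V\le V_*$. Completing the square,

$$V+B_1=V_*+B_*+\Delta,\qquad \Delta=\int_{c_*}^\infty(1+s^{-2})|\lambda-\lambda_*|^2ds.$$

It follows that

$$VB_1-V_*B_*=(V-B_*)(V_*-V)+V\Delta\ge V\Delta .$$

The left side is nonpositive because $\operatorname{eff}_1\ge e_*$. So $\Delta=0$ and $\lambda=\lambda_*$.

It remains to approximate $\lambda_*$. Raise it on $c_*<|s|<c_*+\delta$ to obtain a smooth even function bounded by 1. Multiply the result by a smooth even cutoff with compact support and values in $[0,1]$, equal to 1 on $[-R,R]$, where $R\geq1$. The resulting kernel has $V\le V_*+\delta$. By (12), which also holds for $k=1$,

$$B_k\le B_k(\lambda_*)+R^{-p}/p\le(Q_k^\circ/c_*)^p(1+2e/R)$$

for all $k$. Every efficiency is therefore at least $c_*/[(V_*+\delta)(1+2e/R)]$. Let $\delta\to0$ and $R\to\infty$. □

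PROOF OF PROPOSITION 5: For a finite product, apply Lemma 8 with $1+S=\prod_j(1+y_j^2/s^2)$. It gives a boundary kernel with

$$V\le\int_0^\infty\log(1+S)\,ds=\pi|y|.$$

For an infinite product, the partial products satisfy $|1-F(is)|\le\min(2,|y|/|s|)$. Their kernels therefore converge in $L^2(0,\infty)$, and the bound on $V$ persists.

To verify the decay of the limit, write $F(is)=\varphi(1/s)$ with $\varphi(t)=\prod_j(1-iy_jt)^{-1}$. In the strip $|\operatorname{Im}t|\le1/(2y_1)$,

$$|1-iy_jt|\ge\max\{1-y_j/(2y_1),\ y_j|\operatorname{Re}t|\}.$$

So $\varphi$ is holomorphic there and decays faster than every power of $|\operatorname{Re}t|$. By Cauchy's estimates it is a Schwartz function on $\mathbb R$. Consequently $\lambda(s)=1-\varphi(1/s)$ is smooth, with $\lambda(0)=1$. Since $\varphi(0)=1$, the function $\lambda$ and all its derivatives are $O(1/|s|)$ at infinity. Hence $u^jK\in L^2$ for all $j$.

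Finally,

$$|F(is)|^2\le(1+y_k^2/s^2)^{-k}\le\big(1+(y_k/s)^{2k}\big)^{-1}.$$

This gives the bounds on $|F|$ and $B_k$. The efficiency bound then follows from (3). □

PROOF OF THEOREM 3: (i) Let $z_k=B_k^{-1/p}$, with $z_k=0$ if $B_k=\infty$. Put $\theta_k=(ek)^{-1/p}$ and

$$S(s)=\sum_{k=1}^N(\theta_kz_k/s)^{2k}.$$

Then $\int_0^\infty gS=\sum_k\theta_k^{2k}z_k$. By Lemma 9,

$$\int_0^\infty\log(1+S)\,ds\ge2\int_0^\infty\log^+\max_k(\theta_kz_k/s)^k\,ds\ge\frac2e\sum_k\theta_kz_k .$$

Lemma 8 now gives

$$V\ge\sum_{k=1}^Nz_k\Big(\frac{2\theta_k}e-\theta_k^{2k}\Big)=\sum_{k=1}^N\frac{p\,z_k}{(ek)^{1+1/p}}.$$

Since $\operatorname{eff}_k^+=p\gamma_k^{1+1/p}z_k/V$, letting $N\to\infty$ proves (4).

(ii) The weights in (4) equal $1/(ek)+O(k^{-2}\log(ek))$. Summing the first $N$ of them gives $\Pi_N\ge e^{-1}\log N-C$.

For the reverse inequality use the kernel (6). It is the kernel of Lemma 8 for $S(s)=\sum_{k\le N}((2k-1)s)^{-2k}$. For $k\le N$,

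$$B_k\le\int_0^\infty\frac{s^{-2k}}{1+(ps)^{-2k}}\,ds=\gamma_kp^p\le(Q_k^+)^p .$$

Hence $1/\operatorname{eff}^+_k\le V$ for all $k\le N$. Substituting $t=1/s$ in the equality case of (8),

$$V\le\int_0^\infty\frac{\log H(t)}{t^2}\,dt,\qquad H(t)=1+\sum_{k=1}^N\Big(\frac t{2k-1}\Big)^{2k}.$$

We split the integral into three ranges.

On $[0,1]$, $H(t)\le1+2t^2$, so this range contributes at most 2.

For $t\ge1$, use $(t/p)^p\le e^{t/e}$. There are at most $2t$ terms with $p\le2t$, and each is at most $te^{t/e}$. The other terms sum to at most 1. Thus $\log H(t)\le t/e+2\log(2t)$, and $[1,2N]$ contributes at most $e^{-1}\log N+C$.

For $t\ge2N$, $H(t)\le H(2N)(t/(2N))^{2N}$. This range contributes at most $(2N)^{-1}\log H(2N)+1\le C$.

Altogether $V\le e^{-1}\log N+C$.

(iii) The weights in (4) are at least $c/k$, which gives necessity. For sufficiency, take $y_k=\eta_k/k$ in Proposition 5. □

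PROOF OF THEOREM 4: Constants depend only on $f$. If $b_k(w)=\infty$, then $E_k(w)=0$. This is the case for all $k>n$, because $\prod_i(u-x_i)$ is not reproduced at 0. Below, $k$ runs over the finitely many indices with $b_k(w)<\infty$, and we may assume there is one. Then $\sum w_i=1$, so

$$\tau:=n\|w\|^2\ge1 .$$

Put $y_k=b_k(w)^{-1/k}$. This is finite because $x_1>0$.

*Step 1: the constraint on $w$.* Let $F(z)=1-\sum w_ie^{-zx_i}$ and $S(s)=\max_k(y_k/s)^{2k}$. Testing $w$ on sinusoids gives $|F(is)|\le b_k(w)|s|^k$, so $|F(is)|^2S(s)\le1$.

Consecutive design points are at least $c_1/n$ apart, where $c_1=1/\max f$. Take $a=16\tau/c_1$ and $c_0\le1/8$. Bounding a quadratic form by its largest row sum,

$$\int_{\mathbb R}|1-F(is)|^2P_a\,ds=\sum_{i,j}w_iw_je^{-a|x_i-x_j|}\le\|w\|^2\Big(1+\frac{2n}{ac_1}\Big)\le\frac14 .$$

By (7), $|F(a)|\ge1/2$. Also $\int|F|^2(1+S)P_a\le4$. Lemma 10 with $m=1$ gives $\int_0^a\log(1+S)\le Ca$.

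Since $S$ decreases on $(0,\infty)$, it follows that $S(a)\le C$, and so $S\le1$ beyond $Ca$. Thus $\int_0^\infty\log^+S\le C\tau$. By Lemma 9 and the identity $\int_0^\infty\log^+(y/s)\,ds=y$,

$$\sum_ky_k\le C\tau,\qquad \max_k\,ky_k\le C\tau. \tag{13}$$

*Step 2: a competitor of order $k$.* Let $0<\delta\le1$ and $n\delta\ge C_1k^2$, with $C_1$ large. Let $U$ be a polynomial of degree less than $k$. Markov's inequality states that $|U'|\le(2k^2/\delta)\max_{[0,\delta]}|U|$ on $[0,\delta]$. Hence $|U|\ge|U(0)|/2$ on some subinterval of length $\delta/(4k^2)$, which contains at least $cn\delta/k^2$ design points. Therefore

$$U(0)^2\le\frac{Ck^2}{n\delta}\sum_{x_i\le\delta}U(x_i)^2 .$$

By duality there are weights $v$, supported on the points $x_i\le\delta$, that reproduce $U(0)$ for all such $U$ and satisfy $n\|v\|^2\le Ck^2/\delta$. The Cauchy–Schwarz inequality gives $\sum|v_i|\le Ck$. By Taylor's theorem,

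$$b_k(v)\le Ck\,\delta^k/k!\le(C_2\delta/k)^k .$$

*Step 3: comparison.* Choose $\delta=\min\{1,k/(C_2y_k)\}$, so that the last bound is at most $b_k(w)$. Taylor's theorem also gives $b_k(w)\le\sqrt\tau/k!$. Hence $y_k\ge e^{-3/2}k$ whenever $k\ge\log\tau$, and in all cases

$$k/\delta=\max(k,C_2y_k)\le Cy_k+k\,\mathbf 1\{k<\log\tau\}.$$

By (13), $k^2/\delta\le C\tau\le Cc_0n$. So the hypothesis of Step 2 holds if $c_0$ is small. We conclude that $E_k(w)\le Ck^2/(\delta\tau)$, and

$$\sum_k\frac{E_k(w)}k\le\frac C\tau\Big(\sum_ky_k+\log^2\tau\Big)\le C .$$

□

PROOF OF THEOREM 6: Put $\nu=2^j$ and $t=1/s$, so that $F_j(is)=(1-it/\nu)^{-\nu}$. Since $|(1-it/\nu)^{-1}-e^{it/\nu}|\le t^2/(2\nu^2)$,

$$|F_j(is)-e^{it}|\le\min\{2,\ t^2/(2\nu)\}.$$

Consequently,

$$\frac1\pi\int_0^\infty|F_j(is)-e^{i/s}|^2ds\le\frac{8}{3\pi\sqrt\nu}<2^{-j/2},\qquad\text{so}\qquad \|K_{j+1}-K_j\|_2\le2^{1-j/4}. \tag{14}$$

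Choose $l\le J$ with $k\le2^l\le2k-1$. By Proposition 5, $\|K_j\|_2\le1$ for all $j$, and $B_k(K_l)\le\gamma_kp^p$. Set

$$v^2=\frac{\sigma^2}{nhf(0)},\qquad b^2=\frac{L^2h^p\gamma_kp^p}{\pi},$$

and let $h$ minimize $v^2+b^2$. This sum is (2) with $V=\pi$ and $B_k=\gamma_kp^p$, for which $VB_k^{1/p}\le\pi Q_k^+$. Hence $v^2+b^2\le\pi R_{n,k}^+$.

Convolution is commutative, so $T_{l\hat\imath}=T_{\hat\imath l}$, and

$$|T_{\hat\imath}-T_l|\le|T_{\hat\imath}-T_{l\hat\imath}|+|T_{\hat\imath l}-T_l|\le D_l+D_{\hat\imath}\le2D_l . \tag{15}$$

The remaining bounds hold up to factors $1+o(1)$, uniformly over $W_k$.

By (10) and (11), $T_l$ has standard deviation at most $v$ and absolute bias at most $b$. The estimator $T_l+T_{lj}-T_j$ comes from a boundary kernel with $F=F_l(2-F_j)$, and $|F|\le3|F_l|$ on the imaginary axis. Its absolute bias is therefore at most $3b$. Hence $|E(T_{lj}-T_j)|\le4b$.

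Let $Z_j=T_{lj}-T_j-E(T_{lj}-T_j)$. The function $K_l*K_j-K_j$ has transform $-F_l(1-F_j)$, and $|F_l|\le1$. By (10) and (14), $Z_0$ has standard deviation at most $v$, and $Z_{j+1}-Z_j$ has standard deviation at most $2^{1-j/4}v$. Since $\max_j|Z_j|\le|Z_0|+\sum_j|Z_{j+1}-Z_j|$, Minkowski's inequality gives

$$(ED_l^2)^{1/2}\le4b+14v .$$

By (15), the root mean squared error of $\tilde r_h$ is at most $29v+9b\le31(v^2+b^2)^{1/2}$. □

PROOF OF THEOREM 7: Constants depend only on $d$. Write $\xi=(\eta,\zeta)\in\mathbb R^m\times\mathbb R^{d-m}$ and $y_k=k^{-m/d}$.

*Step 1: constructions.* Integration in polar coordinates shows that the bound

$$|1-\lambda(\xi)|\le C\min\{1,(2|\xi|/y_k)^k\} \tag{16}$$

implies $B_k^{d/(2k-d)}\le Cy_k^{-d}=Ck^m$.

Let $\chi(\zeta)$ be smooth and radially nonincreasing, equal to 1 for $|\zeta|\le1$ and to 0 for $|\zeta|\ge2$. When $m=d$, factors involving $\zeta$ are omitted. If $m=0$, then $\lambda=\chi$ satisfies (16) for all $k$, with $V\le C$.

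Let $m\ge1$. For a finite nonincreasing positive sequence $t$, let $\lambda_t$ be the transform of the kernel in Proposition 5, and put $\mu_t(\eta)=\prod_{i=1}^m\lambda_t(\eta_i)$. Since $|\lambda_t|\le2$, for every index $k$ of the sequence,

$$|1-\mu_t(\eta)|\le C\min\{1,(|\eta|/t_k)^k\},\qquad\int|\mu_t|^2d\eta\le C\Big(\sum_jt_j\Big)^m .$$

For a single $k$, let $t$ consist of $k$ copies of $y_k$, and take $\lambda=\mu_t(\eta)\chi(\zeta/y_k)$. Then (16) holds and $V\le Ck^my_k^d=C$. Thus

$$Q_k^{(m)}\le C_3k^m. \tag{17}$$

For $m=d$, take $\lambda=\mu_t$ with $t=(y_1,\dots,y_N)$. Then (16) holds for all $k\le N$, and $V\le C(\log N)^d$.

For $0<m<d$, let $N_j=\lceil2^{jd/m}\rceil$, and let $J$ be the first index with $N_J\ge N$. Let $\mu_j$ be built from $(y_1,\dots,y_{N_j})$. Put

$$\chi_j(\zeta)=\chi(2^j\zeta)-\chi(2^{j+1}\zeta)\quad(0\le j<J),\qquad \chi_J(\zeta)=\chi(2^J\zeta),$$

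and $\lambda=\sum_{j=0}^J\chi_j(\zeta)\mu_j(\eta)$. This is the transform of a kernel supported in $\Gamma_m$. The $\chi_j$ are nonnegative and sum to $\chi$, so

$$1-\lambda=(1-\chi)+\sum_j\chi_j(1-\mu_j).$$

Fix $k\le N$. If $N_j\ge k$, then $1-\mu_j$ satisfies the bound (16). If $N_j<k$, then $j<J$, and $|\xi|\ge2^{-j-1}\ge y_k/2$ on the support of $\chi_j$, so the bound holds there too. On the support of $1-\chi$ we have $|\xi|\ge1\geq y_k$. Hence (16) holds for all $k\le N$. By convexity,

$$V\le\sum_j\int\chi_j|\mu_j|^2\le C\sum_{j=0}^J2^{-j(d-m)}N_j^{m(1-m/d)}\le C\log N .$$

*Step 2: an inequality on slices.* Let $m\ge1$, and let $S(\xi)>0$ be radial. Fix $\zeta$ and put

$$D(\zeta)=\int_{\mathbb R^m}\big(|\lambda|^2+S|1-\lambda|^2\big)(\eta,\zeta)\,d\eta>0 .$$

Write $S_\zeta(s)$ for the value of $S$ at $|\eta|=|s|$. We claim that

$$\int_0^a\log(1+S_\zeta)\,ds\le C_4a\qquad\text{whenever }a\ge C_5D(\zeta)^{1/m}. \tag{18}$$

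The slice $\lambda(\cdot,\zeta)$ is the transform of a function $H\in L^1\cap L^2$ supported in $[0,\infty)^m$. By polar coordinates, there is a unit vector $\theta$, with every coordinate at least $1/(2\sqrt m)$, such that

$$\int_{\mathbb R}\big(|\lambda|^2+S|1-\lambda|^2\big)(s\theta,\zeta)\,|s|^{m-1}ds\le CD(\zeta).$$

Let $F(z)=1-\int H(u)e^{-z\theta\cdot u}du$. The Cauchy–Schwarz inequality gives $|1-F(a)|^2\le CD(\zeta)a^{-m}\le1/4$ if $C_5\geq1$ is large. With $q$ as in Lemma 10, we have $qP_a\le|s|^{m-1}/(\pi a^m)$. Therefore

$$\int_{\mathbb R}|F(is)|^2(1+S_\zeta)\,qP_a\le2+CD(\zeta)a^{-m}\le C .$$

Lemma 10 now proves (18).

Suppose that $\log S\ge\kappa>C_4$ on $|\xi|<2\rho$, and that $|\zeta|<\rho$. If $D(\zeta)$ is finite, take $a=C_5D(\zeta)^{1/m}$ in (18). Then $\kappa\min(a,\rho)\le C_4a$, which forces $\rho<a$ and $D(\zeta)\ge c(\kappa\rho)^m$. Hence

$$\int_{\rho/2\le|\zeta|<\rho}D(\zeta)\,d\zeta\ge c\,\kappa^m\rho^d . \tag{19}$$

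When $m=d$, the left side is to be read as $D$.

*Step 3: a single order.* Dilate a kernel with finite $B_k$ so that $B_k=1$ and $Q_k=V$. Since $|\lambda|^2+|1-\lambda|^2\ge1/2$, integration over $|\xi|<\rho\le1$ gives $V+\rho^{d+1}\ge c\rho^d$. Taking $\rho$ small yields $V\ge c$.

If $m\ge1$ and $2k>C_4$, apply (19) with $S=|\xi|^{-2k}$, $\rho=1/(2e)$ and $\kappa=2k$. It gives $V+1\ge ck^m$. Combining the two bounds, $Q_k^{(m)}\ge ck^m$ in all cases. With Step 1, this proves $Q_k^{(m)}\asymp k^m$ and the three upper bounds on $\Pi_N^{(m)}$.

*Step 4: many orders.* Suppose $Q_k(K)\le\Pi\,Q_k^{(m)}$ for $d/2<k\le N$. Necessarily $\Pi\ge1$, which settles $m=0$. Let $m\geq1$, and dilate $K$ so that $V=C_3\Pi$. By (17), $B_k\le y_k^{d-2k}\le y_k^{-2k}$. Put

$$S(\xi)=\sum_{d/2<k\le N}\Big(\frac{y_k}{2|\xi|}\Big)^{2k}.$$

Then $\int S|1-\lambda|^2\le\sum_k4^{-k}<1$, so $\int D(\zeta)\,d\zeta\le V+1$.

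Let $m<d$. For each $k$ in the sum with $2k>C_4$, (19) applies with $\rho=y_k/(4e)$ and $\kappa=2k$. Its right side is at least a constant, because $k^my_k^d=1$. The annuli belonging to $k=2^{jd}$, $j=1,2,\dots$, are disjoint. Hence $V+1\ge c\log N-C$.

Let $m=d$. Take $a=C_5(V+1)^{1/d}\ge1$ in (18). Since $y_k=1/k\le1$, Lemma 9 gives

$$C_4a\ge\int_0^1\log(1+S)\,ds\ge\frac1e\sum_{d/2<k\le N}\frac1k .$$

Because $V=C_3\Pi$ and $\Pi\ge1$, these inequalities give $\Pi\ge c\log N$ and $\Pi\ge c(\log N)^d$, respectively. □
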